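# Quantum Graph Convolutions on Arbitrary Graphs: Sharp Gradient Variance and the Cost of Classical Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum graph convolutional networks encode $N$ nodes with $C$ features each in $O(\log NC)$ qubits. Iosif et al. placed their data-averaged gradient variance on regular graphs between $\Omega(1/NC)$ and $O(1/C)$, and dequantized them at very low rank. We determine this variance to within $1/(NC)$ for every graph, filter and ansatz. For standard layered circuits we compute it exactly for each dataset, which gives a lower bound independent of $N$. We also remove the rank condition: for convex filters, one random walk reproduces one shot of the circuit exactly. Finally, for any filter of degree $K$, we show that the classical query complexity on regular graphs is linear in an approximate $\ell^1$ norm of its coefficients, up to factors $\mathrm{poly}(K/\varepsilon)$ and a constant rescaling of the error $\varepsilon$. For Chebyshev filters it is $e^{(\pi/4+o(1))K}$, against $O(K)$ quantum queries.

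## 1 Introduction

A useful variational quantum model must have gradients large enough to measure, so it must avoid *barren plateaus* [4]. It must also resist classical simulation. These two requirements are often in tension [5].

Iosif et al. [1] studied both for the Quantum Simple and Linear Graph Convolutions (QSGC and QLGC) of Liao et al. [3]. For regular graphs with random features and labels, they obtained

$$\Omega(N^{-1}C^{-1})\le \mathbb E[\mathrm{Var}(\partial_\mu L)]\le O(C^{-1}),\tag{1}$$

where the lower bound may require modifying the ansatz. That bound is exponentially small in the number of address qubits. The case for trainability of generic circuits therefore rests on the trend $\Theta(C^{-2}+N^{-1}C^{-1})$, which they predicted from the overlap of random states. Using Tang's method [6], they also dequantized the QSGC when the adjacency matrix has rank $O(N^{0.09})$. The extended study [2] likewise gives low-rank simulability conditions, and its QLGC allows coefficients of either sign.

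Several neighboring results are relevant. Letcher et al. [13] use layers of single-qubit rotations to bound gradients of expectation values without design assumptions. Random walks are a standard way to estimate matrix polynomials [7–10], at a cost quadratic in the size of the coefficients. Montanaro and Shao [9] prove classical lower bounds exponential in the approximate degree. Their matrices have signed entries, and the bounds fail for graphs, where $\lambda^K$ is easy. For graphs, exponential lower bounds are known for estimating the whole spectral density [11, 12]. These do not determine the cost of a given filter.

In this work, we replace Eq. 1 by a formula valid on all graphs, and prove the predicted trend for an explicit class of circuits. We then dequantize all the filters of [1] at any rank. Lastly, we determine the classical cost of the general QLGC, filter by filter. This requires a quadratic improvement on the usual walk estimator and a matching lower bound against adaptive algorithms.

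## 2 Preliminaries: The Model

A graph on $N$ nodes is a symmetric nonnegative matrix $\tilde A$ with positive diagonal. An unweighted graph with adjacency matrix $A$ has $\tilde A=A+I$. The degrees are $d_i=\sum_j\tilde A_{ij}$, and $\hat A_{ij}=\tilde A_{ij}/\sqrt{d_id_j}$. The graph is *regular* if all $d_i$ are equal.

A *filter* is a real polynomial $f(\lambda)=\sum_{p=0}^Ka_p\lambda^p$, with $K\ge1$, such that $\|f\|_\infty:=\max_{[-1,1]}|f|\le1$. We write $\|f\|_1=\sum_p|a_p|$ and $B=f(\hat A)$. The filter is *convex* if the $a_p$ are nonnegative and sum to one. All filters in [1] are convex, including the QSGC filter $\lambda^K$. General filters are implemented, up to a factor $1/2$, by singular value transformation [2, 14].

Each node has unit feature and label vectors $x_i,y_i\in\mathbb R^C$, where $C=2^n\ge2$. They are loaded as $|\psi_X\rangle=N^{-1/2}\sum_i|i\rangle|x_i\rangle$ and similarly $|\psi_Y\rangle$. As in [1], an *ansatz* has the form

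$$U(\theta)=W_{D+1}\,e^{-i\theta_DV_D}W_D\cdots e^{-i\theta_1V_1}W_1,$$

with fixed unitaries $W_l$, Hermitian unitaries $V_l$, and independent angles uniform on $[-\pi,\pi]$.

Let $R(\theta)$ be the entrywise real part of $U(\theta)$, so that $\|R\|\le1$. In terms of the Frobenius inner product, the cost is

$$L=-\mathrm{Re}\,\langle\psi_Y|B\otimes U|\psi_X\rangle=-\langle M,R\rangle,\qquad M=\frac1N\sum_{i,j}B_{ji}\,y_jx_i^T.\tag{2}$$

One shot of the Hadamard test returns $0$ with probability $(1-L)/2$. We write $\mathcal V=\mathrm{Var}_\theta(\partial L/\partial\theta_\mu)$, which turns out not to depend on $\mu$.

## 3 Trainability and the Gradient Variance

**Assumptions.** By *random data* we mean the distribution of [1]. All features and labels are independent, labels are uniform basis vectors, and features are uniform nonzero bit strings scaled to unit length. Put $u=|+\rangle^{\otimes n}$ and

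$$\kappa=(\mathbb E\,u^Tx_i)^2,\qquad b=\frac{\mathbf 1^TB\mathbf 1}{N},\qquad \rho_0=\mathbb E_\theta(u^TRu)^2,\qquad\rho_1=\mathbb E_\theta\|Ru\|^2.$$

Here $\kappa\in[1/4,1]$, and $\kappa\to1/2$ as $C\to\infty$.

On regular graphs $b=f(1)$, which is $1$ for convex filters. On any graph, a convex filter of any degree has

$$1\ge b\ge\Big(\frac1N\sum_i(d_i/\bar d)^{1+s}\Big)^{-1/s}\qquad\text{for all }s>0,\tag{3}$$

where $\bar d$ is the mean degree (Lemma 6). Thus $b=\Omega(1)$ whenever some normalized degree moment above the first is bounded, as for power laws with exponent above $2$.

**Results.** The first result covers every ansatz.

**Theorem 1** *For any graph, filter and ansatz, put $\mathcal V_\infty=\kappa b^2\rho_0/C$. Over random data,*

$$\mathcal V_\infty+\frac{\kappa b^2(\rho_1-\rho_0)}{NC}\le\mathbb E\,\mathcal V\le\mathcal V_\infty+\frac1{NC},\qquad \mathbb E\big(\sqrt{\mathcal V}-\sqrt{\mathcal V_\infty}\big)^2\le\frac1{NC}.\tag{4}$$

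*Moreover $\rho_0\le1/2$, with equality for the IQP ansatz.*

Multiplying $U$ by $i$ replaces $\rho_1$ by $1-\rho_1$, so Eq. 4 contains Eq. 1. It also answers two questions left open in [1]. It bounds the spread of the variance over datasets, and it shows that the IQP ansatz attains the optimal constant as $N\to\infty$. (When comparing constants, note that the prefactor $1/4$ is dropped in Eq. 69 of [1].)

For standard circuits no averaging over data is needed. A *rotation layer* applies a $Y$ rotation and a $Z$ rotation, in either order, to each qubit. Call an ansatz *scrambling* if it contains two rotation layers separated only by a fixed gate $G$ with $\mathrm{Tr}(Y^{\otimes n}GY^{\otimes n}G^T)=0$. The rest of the circuit is arbitrary. The strongly entangling ansatz [15] used in [1, 2] is scrambling once it has two qubits and two layers (Appendix B.3).

**Theorem 2** *For a scrambling ansatz, and for every graph, filter and dataset,*

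$$\mathcal V=\frac{\|M\|_{\mathrm F}^2}{2C}.\tag{5}$$

*This has two consequences.*

*(a) Over random data, $\mathbb E\,\mathcal V=\Theta(C^{-2}+N^{-1}C^{-1})$ whenever $|b|=\Omega(1)$.*

*(b) Suppose the filter is convex or the graph is regular. Every dataset with one-hot labels in $C_Y$ classes and multi-hot features of Hamming weight at least $w$ satisfies*

$$\mathcal V\ge\frac{b^2w}{2\,C_YC^2},\tag{6}$$

*and equality can occur.*

In the setting of [1] we have $b=1$. Eq. 6 then replaces an average-case bound that vanishes with $N$ by a worst-case bound free of $N$. It allows any correlation between features, labels and edges.

## 4 Complexity and Dequantization

**Access model.** Our classical algorithms use two queries. One returns $(d_i,x_i,y_i)$ for a node $i$. The other takes one step from $i$ of the walk $P_{ij}=\tilde A_{ij}/d_i$. Adjacency lists, or partial-sum trees as in [6], support both. As in [1, Appendix F.4], building these structures is not counted.

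Our lower bound concerns unweighted graphs and allows two further queries. An *entry query* returns $A_{ij}$. A *port query* $(i,l)$ returns the $l$-th neighbor of $i$, together with the position of $i$ in that neighbor's list.

**Simulability at any rank.**

**Theorem 3** *For any graph and convex filter, $K+2$ queries produce a random matrix $\hat M$ with $\mathbb E\hat M=M$ and trace norm at most $1$. Consequently:*

*(a) One shot of the Hadamard test can be sampled exactly with $K+2$ queries.*

*(b) For one-hot labels in $C_Y$ classes, averaging $t$ copies gives a surrogate cost $\hat L$ with $\mathbb E\sup_U|\hat L-L|^2\le C_Y/t$. The supremum runs over all unitaries, and so also covers every gradient component.*

Given $R(\theta)$, a simulated shot takes $O(K+C^2)$ queries and arithmetic operations. Hence, for evaluating and training the models of [1], no quantum advantage polynomial in $N$ remains, whatever the rank.

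**Signed filters.** Define the *approximate coefficient norm*

$$\Lambda_\varepsilon(f)=\inf\{\|g\|_1:\ g\text{ a real polynomial of any degree},\ \|f-g\|_\infty\le\varepsilon\}.$$

Let $q_\varepsilon(f)$ be the least number of queries with which a randomized classical algorithm, given $f$ and $U$, estimates $L$ to within $\varepsilon$ with probability $2/3$ on all regular graphs and datasets.

**Theorem 4** *There is an absolute constant $c>0$ such that, for every filter and every $0<\varepsilon\le1/400$,*

$$\Big\lfloor\frac{c\sqrt\varepsilon}{K^2}\,\Lambda_{200\varepsilon}(f)\Big\rfloor\ \le\ q_\varepsilon(f)\ \le\ \big(1+\Lambda_{\varepsilon/2}(f)\big)\,\mathrm{poly}(K/\varepsilon).\tag{7}$$

*The lower bound holds for unweighted regular graphs with $\log N\le\mathrm{poly}(K/\varepsilon)$, one-hot data with $C=2$, and a fixed one-parameter ansatz, even under the promise $\mathcal V\ge2\varepsilon^2$. On arbitrary graphs, $O(K^2\varepsilon^{-3}(1+\Lambda_{\varepsilon/2}(f))^2)$ queries suffice.*

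Thus a family of filters $f_K$ can be simulated on all graphs with $\mathrm{poly}(K,1/\varepsilon,\log N)$ queries **if and only if** $\Lambda_\varepsilon(f_K)\le\mathrm{poly}(K/\varepsilon)$. Since both sides of Eq. 7 are linear in $\Lambda$, the theorem also yields exact exponents.

**Corollary 5** *For the Chebyshev polynomial $T_K$ and any fixed $0<\varepsilon\le1/400$,*

$$q_\varepsilon(T_K)=e^{(\pi/4+o(1))K}.$$

*The hard instances have $\mathcal V=\Omega(1)$, and a quantum algorithm solves them with $O(K)$ queries.*

This rate is about $2.19^K$, whereas the direct walk estimator pays $\|T_K\|_1^2$, or about $5.83^K$.

## 5 Discussion and Outlook

The trainability of scrambling circuits is governed by one matrix norm, and classical simulability by one norm of the filter. Convex filters avoid a plateau in $N$ under a mild condition on the degrees, but they are always simulable. Oscillating filters can combine constant gradient variance with an exponential query advantage.

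Some questions remain. Our hard graphs have large degree, so the exponent at a fixed degree may be smaller. On irregular graphs we locate the cost only between $\Lambda$ and $\Lambda^2$. Finally, a large gradient variance does not guarantee that training converges, and a worst-case separation does not establish an advantage on natural datasets.

## References

[1] T. Iosif, P. San Sebastian, T. G. Limbäck-Stokin, K. I. Lo, and Y. Liao. *Graph Neural Networks on Quantum Computers: a Trainability and Classical Simulability Analysis*. 2026.

[2] P. San Sebastian Sein et al. *Quantum Graph Convolutional Networks: Implementation and Trainability Analysis*. 2026. arXiv:2609.19983.

[3] Y. Liao, X.-M. Zhang, and C. Ferrie. *Graph Neural Networks on Quantum Computers*. 2024. arXiv:2405.17060.

[4] J. R. McClean et al. "Barren plateaus in quantum neural network training landscapes". In: *Nature Communications* 9 (2018), p. 4812.

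[5] M. Cerezo et al. "Does provable absence of barren plateaus imply classical simulability?" In: *Nature Communications* 16 (2025), p. 7907.

[6] E. Tang. "A quantum-inspired classical algorithm for recommendation systems". In: *STOC* (2019).

[7] D. Cohen-Steiner, W. Kong, C. Sohler, and G. Valiant. "Approximating the spectrum of a graph". In: *KDD* (2018).

[8] S. Apers, S. Gribling, S. Sen, and D. Szabó. "A (simple) classical algorithm for estimating Betti numbers". In: *Quantum* 7 (2023).

[9] A. Montanaro and C. Shao. *Quantum and classical query complexities of functions of matrices*. 2023. arXiv:2311.06999.

[10] R. Edenhofer, A. Hasegawa, and F. Le Gall. *Dequantization and Hardness of Spectral Sum Estimation*. 2025. arXiv:2509.20183.

[11] Y. Jin, C. Musco, A. Sidford, and A. V. Singh. *Moments, Random Walks, and Limits for Spectrum Approximation*. 2023. arXiv:2307.00474.

[12] R.-H. Li, M. Liao, and Y. Yang. *Classical and quantum spectral density estimation under local graph access*. 2026. arXiv:2608.22769.

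[13] A. Letcher, S. Woerner, and C. Zoufal. *Tight and Efficient Gradient Bounds for Parameterized Quantum Circuits*. 2023. arXiv:2309.12681.

[14] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. "Quantum singular value transformation and beyond". In: *STOC* (2019).

[15] M. Schuld et al. "Circuit-centric quantum classifiers". In: *Physical Review A* 101 (2020), p. 032308.

[16] G. Brassard, P. Høyer, M. Mosca, and A. Tapp. "Quantum amplitude amplification and estimation". In: *Contemporary Mathematics* 305 (2002).

[17] E. Veach and L. Guibas. "Optimally combining sampling techniques for Monte Carlo rendering". In: *SIGGRAPH* (1995).

[18] M. B. Giles. "Multilevel Monte Carlo path simulation". In: *Operations Research* 56 (2008).

[19] J.-L. Krivine. "Constantes de Grothendieck et fonctions de type positif sur les sphères". In: *Advances in Mathematics* 31 (1979).

[20] S. Aaronson and A. Ambainis. *Forrelation: A Problem that Optimally Separates Quantum from Classical Computing*. 2014. arXiv:1411.5729.

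[21] R. Raz and A. Tal. "Oracle separation of BQP and PH". In: *STOC* (2019).

[22] N. Bansal and M. Sinha. "k-Forrelation optimally separates quantum and classical query complexity". In: *STOC* (2021).

# APPENDIX

Appendix A proves the degree bound, and Appendix B proves Theorems 1 and 2. Appendix C contains the algorithms for Theorems 3 and 4, and Appendix D the lower bound. Appendix E treats Chebyshev filters. Two helper lemmas are collected in Appendix F.

## A Graph preliminaries

The matrices $\hat A$ and $P$ are similar, so the spectrum of $\hat A$ lies in $[-1,1]$ and $\|B\|\le1$. Explicitly,

$$(P^p)_{ji}=(\hat A^p)_{ji}\sqrt{d_i/d_j}.\tag{8}$$

**Lemma 6** *Every convex filter satisfies Eq. 3.*

*Proof.* The upper bound follows from $\|B\|\le1$. For the lower bound it suffices to take $f=\lambda^p$. Put $\pi_j=d_j/(N\bar d)$. The distribution $\pi_j(P^p)_{ji}$ on pairs has both marginals equal to $\pi$. By Eq. 8 and two applications of Jensen's inequality,

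$$b=\sum_{i,j}\pi_j(P^p)_{ji}\frac{\bar d}{\sqrt{d_id_j}}\ge\exp\Big(-\sum_i\pi_i\ln\frac{d_i}{\bar d}\Big)\ge\Big(\sum_i\pi_i(d_i/\bar d)^s\Big)^{-1/s}.\qquad\square$$

Some condition on the degrees is necessary. For $f=\lambda$ on the complete bipartite graph with parts of sizes $k\le N-k$, direct summation gives $b=O(\sqrt{k/N}+1/k)$. With $k\approx N^{1/3}$, Theorem 1 gives $\mathbb E\,\mathcal V=O(N^{-2/3}/C)$ for every ansatz.

## B Detailed trainability calculations

### B.1 The variance as a quadratic form

With the other angles fixed, $L=\alpha\cos\theta_\mu+\beta\sin\theta_\mu$. Both $L$ and $\partial_\mu L$ then have mean zero and mean square $(\alpha^2+\beta^2)/2$, an equality also observed in [1]. Therefore

$$\mathcal V=\mathbb E_\theta\langle M,R\rangle^2=:\|M\|_U^2,\tag{9}$$

and $\|\cdot\|_U$ is a seminorm on real matrices.

### B.2 Proof of Theorem 1

By symmetry, $\bar x:=\mathbb Ex_i=\sqrt\kappa\,u$, so $\mathbb E\|x_i-\bar x\|^2=1-\kappa$. If $w$ is the Hamming weight of a feature, then $\sqrt\kappa=\mathbb E\sqrt{w/C}\ge\mathbb Ew/C\ge1/2$. The law of large numbers gives $\kappa\to1/2$. The labels have mean $\bar y=u/\sqrt C$ and covariance $(I-uu^T)/C$.

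Put $h_i=\sum_jB_{ji}y_j$ and split $M=M_0+M_1+M_2$, where

$$M_0=b\,\bar y\bar x^T,\qquad M_1=\frac1N\sum_j(B\mathbf 1)_j(y_j-\bar y)\bar x^T,\qquad M_2=\frac1N\sum_ih_i(x_i-\bar x)^T.$$

The term $M_1$ is centered, and $M_2$ is centered given the labels. The cross terms therefore vanish:

$$\mathbb E\,\mathcal V=\|M_0\|_U^2+\mathbb E\|M_1\|_U^2+\mathbb E\|M_2\|_U^2.$$

The first term is $\mathcal V_\infty$. By independence of the labels, the second is

$$\mathbb E\|M_1\|_U^2=\frac{\|B\mathbf 1\|^2}{N^2}\cdot\frac{\kappa(\rho_1-\rho_0)}{C},\qquad\text{where }Nb^2\le\|B\mathbf 1\|^2\le N.$$

For the third, note that

$$\sum_i\mathbb E\,h_ih_i^T=\frac{\|B\mathbf 1\|^2}{C}uu^T+\frac{\|B\|_{\mathrm F}^2}{C}(I-uu^T)\preceq\frac NC\,I.$$

The features are i.i.d. and independent of the labels, and $\|R\|\le1$. Hence $\mathbb E\|M_2\|_U^2\le(1-\kappa)/(NC)$.

Since $0\le\rho_1-\rho_0\le1$, this proves the first part of Eq. 4, and also $\mathbb E\|M-M_0\|_U^2\le1/(NC)$. The second part follows from the triangle inequality for $\|\cdot\|_U$.

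Finally, $u^TRu=\alpha\cos\theta_\mu+\beta\sin\theta_\mu$ is bounded by $1$. So $\alpha^2+\beta^2\le1$ and $\rho_0\le1/2$. The IQP ansatz consists of $Z$ and $ZZ$ rotations conjugated by Hadamard gates. It has $u^TRu=\cos(\sum_l\theta_l)$, so $\rho_0=1/2$. $\square$

### B.3 Proof of Theorem 2

Expand a rotation layer as $U_1=\sum_\alpha c_\alpha P_\alpha$, where $P_\alpha$ ranges over $\{I,iX,iY,iZ\}^{\otimes n}$. The $c_\alpha$ are signed products of sines and cosines, and $\mathbb Ec_\alpha c_\beta=\delta_{\alpha\beta}/C^2$. The matrices $P_\alpha/\sqrt C$ form an orthonormal basis. Hence, for every complex matrix $Q$,

$$\mathbb E|\mathrm{Tr}(QU_1)|^2=\frac{\|Q\|_{\mathrm F}^2}{C},\qquad \mathbb E[U_1\otimes U_1]=\Big(\frac{II-XX-YY-ZZ}{4}\Big)^{\otimes n}=|s\rangle\langle s|.\tag{10}$$

Here $|s\rangle$ is a product of $n$ singlets. Up to a phase it is the vectorization of $Y^{\otimes n}/\sqrt C$.

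Put $z=\mathrm{Tr}(M^TU)$. By Eq. 9, $\mathcal V=\frac12(\mathbb E|z|^2+\mathrm{Re}\,\mathbb Ez^2)$. Conditioning on all angles outside one rotation layer gives $\mathbb E|z|^2=\|M\|_{\mathrm F}^2/C$. For the two layers surrounding $G$,

$$\mathbb E\big[(U_2GU_1)^{\otimes2}\big]=\langle s|G\otimes G|s\rangle\,|s\rangle\langle s|=\frac{\mathrm{Tr}(Y^{\otimes n}GY^{\otimes n}G^T)}{C}\,|s\rangle\langle s|=0.$$

Thus $\mathbb E[U\otimes U]=0$ and $\mathbb Ez^2=0$, which proves Eq. 5.

*Part (a).* The argument above applies to any real matrix in place of $M$. Taking $uu^T$ gives $\rho_0=1/(2C)$. Summing over the matrices $e_lu^T$ gives $\rho_1=1/2$. Now apply Theorem 1.

*Part (b).* Under either hypothesis, the entries of $B\mathbf 1$ share a sign. Let $v$ be the uniform unit vector on the $C_Y$ classes. Then

$$\|M\|_{\mathrm F}\ge|v^TMu|=\frac1{N\sqrt{C_Y}}\Big|\sum_i(B\mathbf 1)_i\,u^Tx_i\Big|\ge|b|\sqrt{\frac{w}{C_YC}}.$$

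For equality, take $f=\lambda$ on the complete graph, balanced classes, and features of weight $w$ that use all channels equally often. Then $b=1$ and $M=\sqrt{w/(C_YC)}\,vu^T$. $\square$

**The strongly entangling ansatz.** Its first two layers of $ZYZ$ rotations are separated by the CNOT ring $1\to2,\ 2\to3,\ \dots,\ n\to1$. This gate $G$ is real, and it maps the all-ones bit string to a string whose second bit is zero. So $GY^{\otimes n}G^T$ is a signed Pauli string acting as $I$ or $Z$ on qubit $2$. It is therefore orthogonal to $Y^{\otimes n}$, and the ansatz is scrambling.

## C Classical algorithms

Throughout, we use the fact that changing $f$ by $\delta$ in supremum norm changes $\langle M,R\rangle$ by at most $\delta$.

### C.1 Proof of Theorem 3

We allow any amplitude encoding, with rows $\tilde x_i,\tilde y_i$ satisfying $\sum_i\|\tilde x_i\|^2=\sum_i\|\tilde y_i\|^2=1$ and $M=\sum_{i,j}B_{ji}\tilde y_j\tilde x_i^T$. This covers training masks, provided one can sample from $\mu_i=(\|\tilde x_i\|^2+\|\tilde y_i\|^2)/2$. In Section 2, $\mu$ is uniform.

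Draw $j\sim\mu$, draw $p$ with probability $a_p$, and walk $p$ steps to a node $i$. By Eq. 8, the pair $(j,i)$ has probability $B_{ji}\omega_{ji}$, where $\omega_{ji}=\mu_j\sqrt{d_i/d_j}$. We combine the two orientations of the walk with the balance weights of Veach and Guibas [17]:

$$\hat M=\frac{\tilde y_j\tilde x_i^T+\tilde y_i\tilde x_j^T}{\omega_{ji}+\omega_{ij}}.$$

Both $\hat M$ and $B_{ji}$ are unchanged by swapping $i$ and $j$. Hence

$$\mathbb E\hat M=\frac12\sum_{i,j}B_{ji}(\tilde y_j\tilde x_i^T+\tilde y_i\tilde x_j^T)=M.$$

By Cauchy–Schwarz, the numerator has trace norm at most $2\sqrt{\mu_i\mu_j}$. By the AM–GM inequality, the denominator is at least $2\sqrt{\mu_i\mu_j}$.

For (a), return $0$ with probability $(1+\langle\hat M,R\rangle)/2$, which lies in $[0,1]$.

For (b), the average $\bar M$ of $t$ copies has $\mathbb E\|\bar M-M\|_{\mathrm F}^2\le1/t$. The difference has at most $C_Y$ nonzero rows, so its trace norm is at most $\sqrt{C_Y}\,\|\bar M-M\|_{\mathrm F}$. Set $\hat L=-\langle\bar M,R\rangle$. Gradients are covered because each $\partial_\mu U$ is unitary. $\square$

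**Signed filters on arbitrary graphs.** For the rest of this appendix, put $\Lambda=1+\Lambda_{\varepsilon/2}(f)$. Fix $g=\sum_pg_p\lambda^p$ with $\|g\|_1\le\Lambda$ and $\|f-g\|_\infty\le\varepsilon/2$. Set $\eta=\varepsilon/8$ and $r=1-\eta/K^2$. By Lemma 11,

$$|f(\lambda)-g(r\lambda)|\le\varepsilon/2+\eta\quad\text{on }[-1,1].\tag{11}$$

With probability $|g_p|r^p/\Lambda$, run the estimator above for $\lambda^p$ and multiply it by $\Lambda\,\mathrm{sgn}(g_p)$. With the remaining probability, return zero. The result is unbiased for the polynomial $g(r\lambda)$ and has trace norm at most $\Lambda$. The expected walk length is at most $\max_ppr^p\le1/(1-r)$. Averaging $O(\Lambda^2/\varepsilon^2)$ samples, and cutting off the total length by Markov's inequality, proves the last claim of Theorem 4.

### C.2 Splitting the filter into squares

To reduce $\Lambda^2$ to $\Lambda$, we write $f$ as a mixture of squares. Each factor has modulus one on $[-1,1]$ and coefficients of size about $\sqrt\Lambda$. For real $t$, define

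$$h_t(\lambda)=\exp\big(\tfrac{it}{2}\operatorname{artanh}(r\lambda)\big)=\sum_{p\ge0}\gamma_p(t)\,r^p\lambda^p.$$

Then $|h_t|=1$ on $[-1,1]$. Since $|\mathrm{Im}\operatorname{artanh}z|<\pi/4$ for $|z|<1$, Cauchy's estimate gives

$$|\gamma_p(t)|\le e^{\pi|t|/8}.\tag{12}$$

**Lemma 7** *Let $S=\sqrt{2/\eta}\,\operatorname{artanh}r$, and define $\Omega$ by $e^{\pi\Omega/4}=3\Lambda S/\eta$. There is a function $\varphi$ with $|\varphi|\le S$ such that*

$$\Big|f(\lambda)-\int_{-\Omega}^{\Omega}\varphi(t)\,h_t(\lambda)^2\,dt\Big|\le\frac{7\varepsilon}8\quad\text{on }[-1,1].$$

*Proof.* Note that $S\ge1$. Put

$$H(\zeta)=g(\tanh\zeta)\,e^{-\zeta^2/S^2},\qquad\varphi(t)=\frac1{2\pi}\int_{\mathbb R}H(\zeta)e^{-it\zeta}\,d\zeta.$$

Since $\|g\|_\infty\le2$, we have $|\varphi|\le S$.

On the strip $|\mathrm{Im}\,\zeta|\le\pi/4$ we have $|\tanh\zeta|\le1$, and so $|g(\tanh\zeta)|\le\Lambda$. Shifting the contour to the appropriate edge of the strip gives

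$$|\varphi(t)|\le\frac{e^{\pi^2/16}}{2\sqrt\pi}\,\Lambda S\,e^{-\pi|t|/4}\le\Lambda S\,e^{-\pi|t|/4}.$$

Restricting the Fourier inversion integral to $|t|\le\Omega$ thus causes an error of at most $(8/\pi)\Lambda Se^{-\pi\Omega/4}\le\eta$.

Now take $\zeta=\operatorname{artanh}(r\lambda)$. Then $e^{it\zeta}=h_t(\lambda)^2$, and $|H(\zeta)-g(r\lambda)|\le2\zeta^2/S^2\le\eta$. With Eq. 11, the total error is at most $\varepsilon/2+3\eta$. $\square$

### C.3 The upper bound in Eq. 7

Draw $t$ uniformly from $[-\Omega,\Omega]$ and a node $v$ uniformly. Define $z=(z_1,z_2)\in\mathbb C^{2C}$ by

$$z_1=\frac{\varphi(t)}S\sum_jh_t(\hat A)_{vj}\,y_j,\qquad z_2=\sum_ih_t(\hat A)_{vi}\,Rx_i.$$

The matrix $h_t(\hat A)$ is unitary, so $\mathbb E\|z\|^2\le2$. It is also symmetric, so Lemma 7 gives

$$\big|L+2\Omega S\;\mathbb E[z_1^Tz_2]\big|\le7\varepsilon/8.$$

On a regular graph $\hat A=P$. Given $(t,v)$, draw $p$ with probability $(1-r)r^p$, walk $p$ steps from $v$ to a node $i$, and return

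$$\frac{\gamma_p(t)}{1-r}\Big(\frac{\varphi(t)}{S}\,y_i,\ Rx_i\Big).$$

This sample has conditional mean $z$ and takes $O(K^2/\varepsilon)$ queries in expectation. By Eq. 12 its norm is at most

$$\Gamma=\frac{\sqrt2\,e^{\pi\Omega/8}}{1-r},\qquad\text{and}\qquad\Gamma^2=\Lambda\cdot\mathrm{poly}(K/\varepsilon).$$

Apply Lemma 12 with accuracy $\tau=\eta/(2\Omega S)$. By Lemma 11, $\ln\Lambda=O(K)$, so $1/\tau$ and $\ln\Gamma$ are at most $\mathrm{poly}(K/\varepsilon)$. The expected total number of queries is therefore $\Lambda\cdot\mathrm{poly}(K/\varepsilon)$. Stopping at ten times this bound leaves success probability above $2/3$. $\square$

## D The classical lower bound

We construct two data distributions whose costs have opposite signs, although the feature–label correlation at every fixed walk length is only $O(1/\Lambda)$. Hiding a signal in weakly correlated Gaussians goes back to Forrelation [20, 21], and Gaussian interpolation is used for that problem in [22]. Here the correlations must in addition come from a random walk on a graph.

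In this appendix we reset the notation:

$$\eta=100\varepsilon,\quad\Lambda=\Lambda_{2\eta}(f),\quad r=1-\eta/K^2,\quad p_0=\lceil4K^3/\eta\rceil,\quad m=p_0+2.$$

We may assume $\Lambda\ge2$, since otherwise the bound is trivial. Lemma 11 gives $\Lambda\le5^K$, so $r^{p_0}\le e^{-4K}\le\Lambda^{-2}$.

### D.1 A witness with small moments

The next lemma combines duality, as in [9], with Krivine's device [19] of inverting a rounding map in advance.

**Lemma 8** *There are points $\lambda_l\in[-r,r]$, signs $\sigma_l$, and weights $w_l\ge0$ summing to $\pi/2$, for $1\le l\le m$, such that $c(p)=\sum_l\sigma_lw_l\lambda_l^p$ satisfies*

$$\sum_{p=0}^Ka_p\sinh c(p)\ge\eta,\qquad|c(p)|\le\frac2\Lambda\ \ (p\ge0),\qquad|c(p)|\le\frac2{\Lambda^2}\ \ (p>p_0).$$

*Proof.* By Lemma 11 and the definition of $\Lambda$, the function $f(r\lambda)$ is at distance at least $\eta$ in $C[-1,1]$ from the convex set of polynomials with $\|g\|_1\le\Lambda/2$. The Hahn–Banach and Riesz theorems give a signed measure $\nu_0$ of total variation one with

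$$1\ge\int f(r\lambda)\,d\nu_0\ge\eta+\frac\Lambda2\sup_p\Big|\int\lambda^p\,d\nu_0\Big|.$$

Let $\nu$ be its image under $\lambda\mapsto r\lambda$, with moments $m_p$. Then $\sum_pa_pm_p\ge\eta$ and $|m_p|\le2/\Lambda$.

Write $\operatorname{arsinh}t=\sum_{j\ge1}e_jt^j$, where $\sum_j|e_j|=\arcsin1=\pi/2$. Let $\nu_j$ be the image of $\nu^{\otimes j}$ under multiplication of the coordinates. The measure $\sum_je_j\nu_j$ is supported on $[-r,r]$, has total variation at most $\pi/2$, and has moments $\operatorname{arsinh}m_p$.

Its vector of moments of orders $0,\dots,p_0$ thus lies in the convex hull of the compact set $\{\pm\frac\pi2(1,\lambda,\dots,\lambda^{p_0}):|\lambda|\le r\}$. Carathéodory's theorem gives $m$ atoms with $c(p)=\operatorname{arsinh}m_p$ for $p\le p_0$. In this range $|c(p)|\le|m_p|$. For $p>p_0$ we have $|c(p)|\le\frac\pi2r^{p_0}\le2/\Lambda^2$. $\square$

### D.2 Exploring a Gaussian forest

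An *explorer* builds a forest. At step $t$ it adds vertex $t$, either as a new root or as a child of an earlier vertex. It then sees two bits $\mathsf x_t,\mathsf y_t\in\{\pm1\}$. Its choices may depend on all earlier bits.

In the *Gaussian model*, vertex $t$ has a hidden state $z_t\in\mathbb R^m$, built from a fresh standard Gaussian vector $\xi_t$. A root has $z_t=\xi_t$, and a child of $j$ has

$$z_{t,l}=\lambda_lz_{j,l}+\sqrt{1-\lambda_l^2}\;\xi_{t,l}.\tag{13}$$

Let $z_t^*$ be built in the same way from independent Gaussians. For a parameter $s\in[-1,1]$, put

$$G_t=\sum_l\sqrt{w_l}\,z_{t,l},\qquad H_t=\sum_l\sigma_l\sqrt{w_l}\,\big(sz_{t,l}+\sqrt{1-s^2}\,z^*_{t,l}\big).$$

The two bits are drawn independently, with means $\frac12\sin G_t$ and $\frac12\sin H_t$.

Fix a forest. Each $G_t$ and $H_t$ has variance $\pi/2$, and the covariances within $G$ and within $H$ do not depend on $s$. The cross-covariance is $\mathrm{Cov}(G_t,H_{t'})=s\,c_{tt'}$, where $c_{tt'}=c(\mathrm{dist}(t,t'))$ and $c(\infty)=0$. From $2\sin G\sin H=\cos(G-H)-\cos(G+H)$, vertices at distance $p$ satisfy

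$$\mathbb E[\mathsf x_t\mathsf y_{t'}]=\tfrac s4\,e^{-\pi/2}\sinh c(p)\qquad(s=\pm1).\tag{14}$$

**Lemma 9** *For any explorer with $q\le\Lambda$ steps, the transcripts for $s=1$ and $s=-1$ have total variation distance $O\big(qK^2/(\Lambda\sqrt\eta)\big)$.*

*Proof.* By conditioning on its coins, we may take the explorer to be deterministic. A transcript $\tau$ of $2q$ bits then determines the forest, and has probability

$$\Pr\nolimits_s(\tau)=\mathbb E\prod_t\frac{2+\mathsf x_t\sin G_t}4\cdot\frac{2+\mathsf y_t\sin H_t}4,$$

with the expectation taken on that fixed forest.

The product is a trigonometric polynomial. Differentiating the Gaussian characteristic function shows that $d/ds$ acts inside the expectation as $\sum_{t,t'}c_{tt'}\,\partial_{G_t}\partial_{H_{t'}}$. This operator multiplies the product by

$$Z=\sum_{t,t'}c_{tt'}\alpha_t\beta_{t'},\qquad\alpha_t=\frac{\mathsf x_t\cos G_t}{2+\mathsf x_t\sin G_t},\qquad\beta_t=\frac{\mathsf y_t\cos H_t}{2+\mathsf y_t\sin H_t}.$$

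Summing over $\tau$ and integrating over $s$, the distance is at most $\sup_s\mathbb E_s|Z|$. This expectation is over the adaptive process.

Condition on all the fresh Gaussian vectors. The bits before step $t$ then determine the parent of $t$ and the values $G_t,H_t$. Given those bits, $\alpha_t$ and $\beta_t$ are independent, centered and bounded by $1$. Put

$$S_t=\sum_{t'<t}c_{tt'}\alpha_{t'},\qquad S_t'=\sum_{t'<t}c_{tt'}\beta_{t'}.$$

Then $Z=\sum_t\big(c(0)\alpha_t\beta_t+\beta_tS_t+\alpha_tS'_t\big)$, and all the summands are orthogonal. Hence

$$\mathbb EZ^2\le\sum_t\big(4\Lambda^{-2}+\mathbb ES_t^2+\mathbb ES_t'^2\big).\tag{15}$$

The coefficients in $S_t$ depend on where $t$ is attached, which is decided after the earlier bits are seen. We handle this by a union bound over the recent ancestors of $t$.

Let $\bar c(p)=c(p)$ for $p\le p_0$, and $\bar c(p)=0$ otherwise. Replacing $c$ by $\bar c$ changes $S_t$ by at most $2q/\Lambda^2\le2/\Lambda$.

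Consider lists $J=(t=j_0>j_1>\cdots)$ of indices with at most $p_0$ entries after $j_0$. There are at most $q^{p_0}$ such lists. For $t'<t$, let $i$ be the least index with $j_i\le t'$, and put

$$c^J_{t'}=\bar c\big(i+\mathrm{dist}(j_i,t')\big).$$

Put $c^J_{t'}=0$ if there is no such index. For fixed $J$, this coefficient is determined before the bits of $t'$ are drawn. So $S^J=\sum_{t'<t}c^J_{t'}\alpha_{t'}$ is a martingale sum with increments at most $2/\Lambda$. Azuma's inequality and a union bound give

$$\mathbb E\max_J(S^J)^2\le\frac{8q}{\Lambda^2}\big(1+\ln(2q^{p_0})\big)=O\Big(\frac{qp_0K}{\Lambda^2}\Big),$$

where we used $q\le5^K$.

Now let $J$ list the actual ancestors of $t$, stopping at the root or after $p_0$ generations. We claim that $c^J_{t'}=\bar c(\mathrm{dist}(t,t'))$. Indeed, a vertex added after $t'$ cannot be an ancestor of $t'$, so any path from $t$ to $t'$ passes through $j_i$. If no index $i$ exists, the distance is infinite or exceeds $p_0$.

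Thus $|S_t|\le\max_J|S^J|+2/\Lambda$, and the same argument applies to $S_t'$. Eq. 15 gives $\mathbb EZ^2=O(q^2p_0K/\Lambda^2)$, and $p_0K=O(K^4/\eta)$. $\square$

### D.3 Realizing the forest on a finite graph

Put $q_*=5^K$ and $\delta=10^{-4}\eta\,5^{-K}$.

A simple regular graph with vertex functions $\phi,\psi$ taking values in $[-\frac12,\frac12]$ defines a *graph model* for $s=\pm1$. Each root is placed at a uniform node, and each child at a uniform neighbor of its parent's node. Fresh bits with means $\phi$ and $s\psi$ are drawn there. The exploration is *clean* if its nodes are distinct and induce exactly the forest.

**Lemma 10** *There is such a graph, of degree $k\ge q_*^2/\delta$, with $N\ge\delta^{-2}$ and $\log N\le\mathrm{poly}(K/\varepsilon)$, that has the following property. For $s=\pm1$ and every explorer with at most $q_*$ steps, the transcript is within $3\delta$ in total variation of that in the Gaussian model, and the exploration is clean with probability at least $1-\delta$.*

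*Proof.* **Discretization.** Put

$$T_0=\sqrt{2\ln(2mq_*/\delta)},\qquad T=1+\frac{T_0}{1-r},\qquad h=\frac{\delta}{mq_*^2}.$$

Cut $\mathbb R$ into $Q$ intervals of equal Gaussian measure, with $Q$ so large that every interval meeting $[-T,T]$ has length at most $h$. Bounding the Gaussian density from below on $[-T-1,T+1]$ shows that $\ln Q=O(T^2+\ln(1/h))$ suffices.

Let $\mathcal S$ be the set of $Q^m$ product cells. Define a Markov chain on $\mathcal S$ as follows: draw a Gaussian point conditioned on the current cell, apply Eq. 13, and record the new cell. Its transition matrix is symmetric, because the Gaussian chain is reversible and the cells have equal mass. Define $\phi$ and $\psi$ on each cell by evaluating

$$\tfrac12\sin\sum_l\sqrt{w_l}\,z_l\qquad\text{and}\qquad\tfrac12\sin\sum_l\sigma_l\sqrt{w_l}\,z_l$$

at one chosen point $z$ of the cell.

Couple this chain to the Gaussian model by using the same $\xi_t$, with a root placed in the cell of $\xi_t$. Except with probability $\delta$, all $|\xi_{t,l}|\le T_0$. On that event Eq. 13 gives $|z_{t,l}|\le T_0/(1-r)$.

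As long as the transcripts agree, every point in the cell of vertex $t$ is within $th$ of $z_t$ in each coordinate. This follows by induction. Eq. 13 does not expand distances, so the updated point lies in $[-T,T]^m$, where cells have sides at most $h$.

The means of corresponding bits therefore differ by at most $\frac12q_*h\sum_l\sqrt{w_l}\le mq_*h$. Each of the $2q_*$ bits can be coupled to disagree with probability at most half of this. The transcripts are thus within $\delta+mq_*^2h=2\delta$.

**Integer multiplicities.** Let $d=\lceil q_*|\mathcal S|/\delta\rceil$. Round the off-diagonal transition probabilities down to multiples of $1/d$, and move the excess to the diagonal. This costs at most a further $\delta$ over $q_*$ steps. The new probabilities are $n_{ee'}/d$, where $(n_{ee'})$ is a symmetric nonnegative integer matrix with row sums $d$.

**The graph.** Let $\mathcal I$ be the point–line incidence graph of a projective plane whose order is the least power of two above $q_*^2/\delta$. It is regular, of degree $k_0>q_*^2/\delta$, and has between $k_0^2$ and $2k_0^2$ vertices. Two distinct vertices have at most one common neighbor.

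Take the node set $\mathcal S\times\mathbb Z_d\times V(\mathcal I)$, with $\phi,\psi$ depending on the first coordinate. Join $(e,a,v)$ to $(e',a',v')$ when

$$(a+a'\bmod d)<n_{ee'}\quad\text{and}\quad v\sim v'\text{ in }\mathcal I.$$

This graph is simple and regular of degree $k=dk_0$. A step to a uniform neighbor moves $e$ by the rounded chain, and independently moves $v$ to a uniform neighbor in $\mathcal I$. Also $\log N=O(m\ln Q+\ln(q_*/\delta))\le\mathrm{poly}(K/\varepsilon)$.

Suppose the $\mathcal I$-coordinates of the vertices so far are distinct, and fix an earlier vertex other than the parent of the new one. The new coordinate equals or is adjacent to its coordinate with probability at most $2/k_0$, whether the new vertex is a root or a child. If none of these events occurs, the exploration is clean. Their total probability is at most $q_*^2/k_0\le\delta$. $\square$

### D.4 The lower bound in Eq. 7

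**The instances.** Take the graph of Lemma 10 and a sign $s$. Give the nodes uniformly permuted names, and order each adjacency list independently at random. At each node draw independent bits $\mathsf x,\mathsf y$ with means $\phi,s\psi$. Encode $+1$ as $e_1$ and $-1$ as $e_2$.

With $u=|+\rangle$ and $v=|-\rangle$, use the ansatz $U(\theta)=e^{-i\theta X}(i\,uu^T+vv^T)$. Then $R(0)=vv^T$, so

$$L(0)=-\ell/2,\qquad\ell=\tfrac1N\,\mathsf y^TB\,\mathsf x.$$

**The cost reveals $s$.** Apply Lemma 10 to the explorer that builds a path of length $p\le K$. It shows that $\frac sN\psi^T(A/k)^p\phi$ is within $6\delta$ of the value in Eq. 14. Since $\hat A=(A+I)/(k+1)$, we also have $\|\hat A^p-(A/k)^p\|\le2p/k\le2\delta$. Lemmas 8 and 11 now give

$$s\,\mathbb E\ell\ge\tfrac14e^{-\pi/2}\eta-8\cdot5^K\delta\ge\eta/20.$$

Moreover,

$$\ell-\mathbb E\ell=\tfrac1N\,\mathsf y^TB(\mathsf x-\phi)+\tfrac1N\,(\mathsf y-s\psi)^TB\phi.$$

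The two terms are orthogonal, and each has second moment at most $1/N\le\delta^2$. By Chebyshev's inequality, $s\ell\ge\eta/25=4\varepsilon$ with probability at least $0.99$. On this event $-sL(0)\ge2\varepsilon$, and Appendix B.1 gives $\mathcal V\ge L(0)^2/2\ge2\varepsilon^2$.

An algorithm that is correct under the promise therefore recovers each value of $s$ with probability at least $0.66$. Its views for the two signs must have total variation distance at least $0.32$.

**Queries reduce to exploration.** An explorer can simulate an algorithm with $q$ queries in at most $2q$ steps. Walk steps are simulated by random port queries, and the rest is handled as follows.

- When the algorithm mentions a new name, the explorer opens a root.
- When it queries an unused port, the explorer creates a child, with a uniform unused name and a uniform return port.
- Entry queries are answered from the forest. Data queries and used ports are answered from the record.

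In the real experiment, reveal the names and list orders only when needed. A new name then denotes a uniform unseen node. An unused port leads to a uniform neighbor not yet assigned a port at that node. Generate both by rejection sampling, using the draw of the graph model as the first attempt. If the exploration is clean, nothing is rejected, all bits are fresh, and all answers agree.

Suppose $2q\le\Lambda$, so that $2q\le q_*$. For each sign, Lemma 10 places the algorithm's view within $4\delta$ of its simulation in the Gaussian model. Lemma 9 then gives

$$0.32\le8\delta+O\big(qK^2/(\Lambda\sqrt\eta)\big).$$

Hence $q=\Omega(\sqrt\varepsilon\,\Lambda/K^2)$. The same bound is immediate if $2q>\Lambda$. This completes the proof of Theorem 4. $\square$

## E Example: Chebyshev filters

By Theorem 4, the classical part of Corollary 5 follows once we show that $\Lambda_\delta(T_K)=e^{(\pi/4+o(1))K}$ for each fixed $\delta\in(0,1)$.

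Write $T_K(\tanh\zeta)=\cos(K\vartheta(\zeta))$, where $\vartheta=\arccos\circ\tanh$. On $\mathbb R$ we have $\vartheta'=-\operatorname{sech}$, so $|\vartheta'|\le1$ and $|\vartheta''|\le1$.

**Lower bound.** Fix $\sigma\in(0,1)$. Suppose that for infinitely many $K$ there are polynomials $g_K$ with $\|g_K-T_K\|_\infty\le\delta$ and $\|g_K\|_1\le e^{\pi\sigma K/4}$. By the three-lines theorem,

$$|g_K(\tanh(\zeta/K))|\le2e^{\sigma|\mathrm{Im}\,\zeta|}\quad\text{for }|\mathrm{Im}\,\zeta|\le\pi K/4.$$

By Montel's theorem, a subsequence with $K$ fixed modulo $4$ converges locally uniformly to an entire function $G$ with the same bound. On $\mathbb R$, the limit is real and within $\delta$ of $\cos(\zeta-\zeta_0)$ for some real $\zeta_0$. So $G(\zeta_0)\ne0$, and $G$ has at least $2t/\pi-2$ zeros within distance $t$ of $\zeta_0$. Jensen's formula on the circle of radius $t$ about $\zeta_0$ gives

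$$2t/\pi-O(\ln t)\le2\sigma t/\pi+O(1),$$

which fails for large $t$.

**Upper bound.** Fix $\sigma>1$. Let $\Phi$ be a real even Schwartz function such that $\int\Phi(v)e^{-ivt}dv$ equals $1$ for $|t|\le1$ and $0$ for $|t|\ge\sigma$. Put

$$G(\zeta)=\int\Phi(v)\cos\big(K\vartheta(\zeta-v/K)\big)\,dv.$$

Taylor's theorem gives $K\vartheta(\zeta-v/K)=K\vartheta(\zeta)-v\vartheta'(\zeta)+O(v^2/K)$. Since $|\vartheta'|\le1$, it follows that $G(\zeta)=T_K(\tanh\zeta)+O(1/K)$ uniformly on $\mathbb R$.

The function $G$ is bounded and has Fourier support in $[-\sigma K,\sigma K]$. By the Paley–Wiener and Phragmén–Lindelöf theorems, it extends to an entire function of size $O(e^{\sigma K|\mathrm{Im}\,\zeta|})$. The Taylor coefficients of $G(\operatorname{artanh}z)$ are therefore real and $O(e^{\pi\sigma K/4})$.

Take $r=1-K^{-3}$. The series of $G(\operatorname{artanh}(r\lambda))$ has absolute coefficient sum $O(K^3e^{\pi\sigma K/4})$. By Lemma 11 it is within $O(1/K)$ of $T_K$ on $[-1,1]$. A sufficiently long truncation is the required polynomial.

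**Quantum algorithm.** Treat the self-loop as an extra port fixed by the port query. That query is then an involution on node–port pairs, and two coherent calls apply it in place. Its compression to the uniform port state is $\hat A$, so it is a block encoding.

Singular value transformation [14] block-encodes any real polynomial of degree $K$ bounded by $1/2$ on $[-1,1]$ with $O(K)$ calls. We apply it to $f/2$. The one-hot data states take $O(1)$ queries to prepare. Amplitude estimation [16] finds the Hadamard test probability to accuracy $O(\varepsilon)$ with $O(1/\varepsilon)$ repetitions, for $O(K/\varepsilon)$ queries in total. This proves Corollary 5. $\square$

## F Helper lemmas

### F.1 Bounded polynomials

**Lemma 11** *Every filter satisfies $\|f\|_1\le5^K$. For $r\in[0,1]$ and $\lambda\in[-1,1]$, it satisfies $|f(\lambda)-f(r\lambda)|\le K^2(1-r)$.*

*Proof.* The second claim follows from the Markov brothers' inequality $\|f'\|_\infty\le K^2$. For the first, the unit disc lies inside the Bernstein ellipse with parameter $1+\sqrt2$, on which Bernstein's inequality gives $|f|\le(1+\sqrt2)^K$. By Cauchy's estimate, $\|f\|_1\le(K+1)(1+\sqrt2)^K\le5^K$. $\square$

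### F.2 Estimating a product of conditional means

In Appendix C.3 only the second moment of $z$ is small, so the product $z_1^Tz_2$ may have a large variance. Large values of $z$ are rare, but they can be measured with few samples. We balance these effects across scales, in the spirit of multilevel Monte Carlo [18].

**Lemma 12** *Let $z=(z_1,z_2)\in\mathbb C^{2C}$ be a function of a seed that can be drawn at will, with $\mathbb E\|z\|^2\le2$. Suppose that, given the seed, one can draw independent samples with mean $z$ and norm at most $\Gamma$, where $\Gamma\ge2$. Then, for $0<\tau\le1$, $O(\Gamma^2\tau^{-2}\ln^3\Gamma)$ samples suffice to estimate $\mathbb E[z_1^Tz_2]$ to within $\tau$ with probability $0.99$.*

*Proof.* Let $J=\lceil\log_2\Gamma\rceil$. For $0\le j\le J$, put

$$t_j=2^{-j}\Gamma,\qquad n_j=\lceil32\cdot4^j\ln\Gamma\rceil,$$

so that $1/2<t_J\le1$. Given the seed, an average of $n_j$ samples has mean square error at most $\Gamma^2/n_j\le t_j^2/4$. By McDiarmid's inequality, its error exceeds $t_j$ with probability at most $\exp(-n_jt_j^2/(8\Gamma^2))\le\Gamma^{-4}$.

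Draw a seed, and form fresh averages of $n_0,n_1,\dots$ samples. Let $\mathsf j$ be the first $j<J$ whose average has norm above $2t_j$, and let $\mathsf j=J$ if there is none. With two further independent averages $z',z''$ of $n_j$ samples each, put

$$Y_j=\mathbb 1[\mathsf j=j]\;(z_1')^Tz_2''.$$

One copy of $Y_j$ takes $O(n_j)$ samples, and $\sum_j\mathbb EY_j=\mathbb E[z_1^Tz_2]$. Also,

$$\mathbb E\big[|Y_j|^2\mid\text{seed}\big]\le\Pr[\mathsf j=j\mid\text{seed}]\,\big(\|z\|^2+t_j^2\big)^2.$$

We bound the right side in four cases, using $\|z\|\le\Gamma$ and $t_j\le\Gamma$.

- If $\|z\|>6t_j$, then $j\ge1$, and reaching level $j$ requires an error above $t_{j-1}$ at level $j-1$. The bound is $\Gamma^{-4}\cdot4\Gamma^4=4$.
- If $\|z\|<t_j$ and $j<J$, stopping requires an error above $t_j$. The bound is again $4$.
- If $\|z\|<t_j$ and $j=J$, the bound is $4t_J^4\le4$.
- If $t_j\le\|z\|\le6t_j$, the bound is $74\,t_j^2\|z\|^2$.

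Hence $\mathbb E|Y_j|^2\le4+148t_j^2=O(t_j^2)$.

For each $j$, average $O(Jt_j^2/\tau^2)$ independent copies of $Y_j$, each with its own seed, and add the averages. With a suitable constant the total variance is at most $\tau^2/100$, and Chebyshev's inequality applies. Since $t_j^2n_j=O(\Gamma^2\ln\Gamma)$ at every level, the total number of samples is $O(J^2\Gamma^2\tau^{-2}\ln\Gamma)$. $\square$
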